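# Chaos and Divergence in Online Riccati Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Riccati algorithm for linear quadratic control takes one Newton–Hewer (policy iteration) step per round, while the cost matrices change between rounds. We ask whether this update forgets its initial policy. It does for scalar systems, and for few others. For every controllable system of order at least three with independent inputs and $A\ne0$, an open set of periodic positive-definite cost sequences makes the policies chaotic. With two or more inputs, two alternating costs suffice, however many steps are spent on each. We also determine exactly which stabilizable systems have bounded iterates under all bounded, uniformly positive-definite costs. On every other system, two alternating costs drive the policies to infinity exponentially fast, although each policy is stable.

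## 1 Introduction

In online linear quadratic control, a known linear system is operated under quadratic costs that are revealed only after the controller has acted. Cohen et al. [4] obtained regret $\mathcal O(\sqrt T)$ using semidefinite programming. Akbari, Gharesifard and Linder [1] instead apply one step of Hewer's iteration [3] to the running average of the costs. They obtain regret $\mathcal O(\log T)$, assuming that the value matrices stay bounded. They also prove that every policy produced is stable, and that the boundedness assumption holds for scalar systems. Neither of these two proofs uses the averaging. It is therefore natural to study the update under arbitrary cost sequences, as one must if the controller is to follow recent costs.

The scalar proof in [1] observes that the map from one value to the next first decreases and then increases. Such a fold is a classical source of chaos, which suggests the question of this paper: *do two controllers that see the same costs, but start from different stable policies, eventually agree?*

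For a constant cost they do, by Hewer's theorem. The Riccati difference equation also forgets its initial condition when the costs vary, since it is a contraction under standard hypotheses [5]. For the Newton–Hewer update with varying costs, the closest work is [2], which gives scalar examples in which the order of two solutions is not preserved. Robustness results for policy iteration [6, 7, 8] treat small errors around one fixed problem. Irregular or cyclic Riccati dynamics are known when positivity assumptions are dropped [9] and in games [10]. We know of no earlier example in which exact Newton–Hewer updates with bounded, uniformly positive-definite costs fail to forget or to remain bounded.

**Contributions.** Theorem 5.1 decides the question for every stabilizable system with independent inputs, apart from one family: single-input systems whose controllable part is invertible and of order two. In that family we treat the double integrator. In every case decided, either the update always forgets exponentially fast, or some periodic costs make it chaotic. Theorem 5.2 classifies boundedness completely. Section 6 gives small explicit examples of chaos and of divergence.

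We borrow three techniques: the anti-integrable limit of Aubry and Abramovici [11], rescaling a fold to a polynomial family [12], and Wilson's polynomial form of Newton's method for spectral factorization [13].

**Notation.** We write $A_K=A-BK$ and $\|u\|_S^2=u^*Su$. The standard basis vectors are $\mathbf e_i$. The set of stable policies is $\mathcal K=\{K:\rho(A_K)<1\}$, where $\rho$ is the spectral radius.

## 2 Problem Formulation

### 2.1 The Newton–Hewer Update

Throughout, $(A,B)$ is stabilizable and $B\in\mathbb R^{n\times m}$ has full column rank. A *cost* is a pair $C=(Q,R)$ of symmetric matrices. For $K\in\mathcal K$, define $P$, $S$ and $K^+=N_C(K)$ by

$$P=A_K^\top PA_K+Q+K^\top RK,\qquad S=R+B^\top PB,\qquad K^+=S^{-1}B^\top PA. \tag{1}$$

The update is smooth in $(C,K)$ wherever $S\succ0$. It commutes with changes of state and input coordinates, and is unchanged when $C$ is multiplied by a positive number. For all complex $x,u$,

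$$x^*Qx+u^*Ru+(Ax+Bu)^*P(Ax+Bu)-x^*Px=\|u+K^+x\|_S^2-\|(K-K^+)x\|_S^2. \tag{2}$$

Indeed, the left side has quadratic part $\|u\|_S^2$ in $u$, is minimized at $u=-K^+x$, and vanishes at $u=-Kx$. Taking $u=-K^+x$ gives

$$P\succeq A_{K^+}^\top PA_{K^+}+Q+K^{+\top}RK^+. \tag{3}$$

Hence $N_C$ maps $\mathcal K$ into itself when $C$ is positive-definite.

Let $d$ be the dimension of the controllable subspace. In Kalman coordinates,

$$A=\begin{pmatrix}A_c&A_{cu}\\0&A_u\end{pmatrix},\qquad B=\begin{pmatrix}B_c\\0\end{pmatrix},\qquad K=(K^c,K^u).$$

The block $K^c$ follows the update for $(A_c,B_c)$ with cost $(Q_{cc},R)$, and has the same $S$. Put $\bar A=A_c-B_cK^c$. The off-diagonal block of (1) reads

$$P_{cu}=\bar A^\top P_{cu}A_u+Q_{cu}+\bar A^\top P_{cc}A_{cu}+(K^c-K^{c+})^\top SK^u.$$

Since $K^{u+}=S^{-1}B_c^\top(P_{cc}A_{cu}+P_{cu}A_u)$, we obtain the affine recursion

$$K^{u+}=\nu(C,K^c)+\sum_{j\ge0}S^{-1}B_c^\top(\bar A^\top)^j(K^c-K^{c+})^\top S\,K^uA_u^{j+1}, \tag{4}$$

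where $\nu$ is smooth.

### 2.2 Problem Setting

A cost sequence is *admissible* if $\mu I\preceq Q_t,R_t\preceq\sigma I$ for some $\sigma\ge\mu>0$ and all $t$. A *run* is a sequence $K_{t+1}=N_{C_t}(K_t)$ with $K_1\in\mathcal K$. Its value matrices from (1) are denoted by $P_t$.

**Definition 2.1.** The update *forgets* if any two runs with the same admissible costs satisfy $\|K_t-\widetilde K_t\|\to0$. It is *bounded* if $\sup_t\|P_t\|<\infty$ for every run with admissible costs.

For periodic costs, the *period map* $F$ is the composition of the updates over one period.

**Definition 2.2.** The map $F$ is *chaotic* if there are disjoint compact sets $H_+,H_-\subset\mathcal K$ such that, for every sequence of signs $(\varsigma_j)_{j\ge0}$, some $K$ satisfies $F^j(K)\in H_{\varsigma_j}$ for all $j$.

A chaotic map has a compact forward-invariant set that factors onto the full two-shift. Its topological entropy there is at least $\log2$, and in particular the update does not forget.

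## 3 Regular Orbits

We will construct orbits on invariant lines and planes, using semidefinite costs. This section provides the tools for passing to open sets of positive-definite costs. We first compute the derivative of the update.

**Lemma 3.1.** *The derivative of $N_C$ at $K$ is $E\mapsto S^{-1}B^\top\dot PA_{K^+}$, where*

$$\dot P=\sum_{j\ge0}(A_K^\top)^j\big[E^\top S(K-K^+)+(K-K^+)^\top SE\big]A_K^j. \tag{5}$$

*Suppose that $K$ and $K^+$ agree on an $A_K$-invariant subspace $\mathcal V$, and let $J=A_K|_{\mathcal V}$. Then the derivative is block triangular in a complex basis depending only on $\mathcal V$ and $J$. Its diagonal blocks are its restriction to $\{E:E|_{\mathcal V}=0\}$ and, for each eigenvalue $\lambda$ of $J$, the $m\times m$ matrix*

$$M(\lambda)=\lambda S^{-1}B^\top(I-\lambda A_K^\top)^{-1}(K-K^+)^\top S. \tag{6}$$

*Proof.* The first claim follows by differentiating (1) and using $RK-B^\top PA_K=S(K-K^+)$. For $x\in\mathcal V$ it gives

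$$S^{-1}B^\top\dot PA_{K^+}x=\sum_{j\ge0}S^{-1}B^\top(A_K^\top)^j(K-K^+)^\top S\,EJ^{j+1}x.$$

Now let $x$ range over a basis that triangularizes $J$. ∎

**Definition 3.2.** Let $G$ be a $C^1$ map from an open subset of $\mathbb R^r\times\mathbb R^r$ to $\mathbb R^r$. A family of sequences $(y_j)_{j\in\mathbb Z}$ solving $G(y_j,y_{j+1})=0$ is *regular* if:

- all pairs $(y_j,y_{j+1})$ lie in one compact subset of the domain;
- the linearizations $(\mathcal D\xi)_j=\partial_1G(y_j,y_{j+1})\xi_j+\partial_2G(y_j,y_{j+1})\xi_{j+1}$ have uniformly bounded inverses on the space of bounded sequences.

For orbits of a map $F$ we take $G(y,y^+)=y^+-F(y)$. Regularity is preserved by smooth changes of coordinates and by multiplying $G$ by an invertible matrix. The next lemma is standard, and we include its short proof.

**Lemma 3.3.**

*(a) Consider a regular family and let $\eta>0$. If $\widetilde G$ is sufficiently $C^1$-close to $G$ on a neighbourhood of the compact set, then each sequence of the family is uniformly within $\eta$ of a solution of $\widetilde G=0$. These solutions form a regular family.*

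*(b) Consider a family of orbits of $F$ that is regular for the restriction of $F$ to a locally invariant affine subspace. Suppose that, along these orbits, the maps induced by $DF$ on the quotient space are triangular in a fixed complex basis. If each diagonal entry is either always zero or always of modulus at least $2$, then the family is regular for $F$.*

*Proof.* (a) Let $M$ bound the inverses. After decreasing $\eta$, and for $\widetilde G$ close to $G$, the linearization of $\widetilde G$ at $y+\xi$ is within $1/(2M)$ of $\mathcal D$ whenever $\|\xi\|_\infty\le\eta$. On this ball the map

$$\xi\mapsto\xi-\mathcal D^{-1}\big(\widetilde G(y_j+\xi_j,y_{j+1}+\xi_{j+1})\big)_j$$

is $\frac12$-Lipschitz, and it moves the origin by at most $\eta/2$. Its fixed point gives a solution whose linearization has an inverse bounded by $2M$.

(b) The operator $\mathcal D$ is block triangular with bounded off-diagonal blocks. It therefore suffices to solve the scalar equations $\xi_{j+1}-a_j\xi_j=h_j$. If $a_j\equiv0$, this is immediate. If $|a_j|\ge2$, then $\xi_j=(\xi_{j+1}-h_j)/a_j$ is a contraction. In both cases there is a unique bounded solution, and $\|\xi\|_\infty\le\|h\|_\infty$. ∎

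## 4 The Cost Sequences

### 4.1 Several Inputs

The idea is to alternate two costs with almost the same optimal policy but very different matrices $S$. The small error left by one cost is then heavily penalized by the other.

**Lemma 4.1.** *Let $m\ge2$ and $AB\ne0$. For some arbitrarily small $\ell\ne0$ there are coordinates, a policy $K^\star\in\mathcal K$, and positive-semidefinite costs $C^0,C^1$ with $Q^0\succ0$, such that:*

1. *The eigenvalues of $A_{K^\star}$ on the controllable subspace lie in $\{0,\ell\}$. There is a vector $e$ with $e^\top A_{K^\star}=\ell e^\top$ for which $b=B^\top e$ is a unit vector.*
2. *The matrices $P^i,S^i$ of (1) for $(C^i,K^\star)$ satisfy $S^iK^\star=B^\top P^iA$, with $S^0=I$ and $S^1=hh^\top$. Here $h$ is a unit vector and $0<|h^\top b|<1$.*

*Proof.* Take $B=\binom I0$ and partition $A=(A_{ij})_{i,j=1,2}$ accordingly. We take $\ell$ small and outside the spectrum of $A_u$. Then any left eigenvector of $A_{K^\star}$ for $\ell$ has $B^\top e\ne0$ and can be normalized. We use

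$$K^\star=(I-T)(A_{11},A_{12}),\qquad A_{K^\star}=\begin{pmatrix}TA_{11}&TA_{12}\\A_{21}&A_{22}\end{pmatrix},$$

where $0\preceq T\prec I$ and $Th=\tau h$. Since $AB\neq0$, there are three cases.

*Case 1: $A_{21}\ne0$.* The change of coordinates $x_1\mapsto x_1+Ux_2$ replaces $A_{22}$ by $A_{22}-A_{21}U$. By pole placement, we may assume that all controllable eigenvalues of the pair $(A_{22},A_{21})$ equal $\ell$. There is at least one, and the remaining eigenvalues are those of $A_u$. Take $T=0$, and take $h$ neither parallel nor orthogonal to $b$.

*Case 2: $A_{21}=0$ and $A_{11}$ is not a multiple of $I$.* Choose $v$ with $v$ and $A_{11}^\top v$ independent. Change coordinates in both $x_1$ and $u$ so that the first two coordinate functionals are $v^\top$ and $v^\top A_{11}-v^\top$. The first row of $A_{11}$ becomes $(1,1,0,\dots,0)$. Take $T=\ell\mathbf e_1\mathbf e_1^\top$ with $\ell>0$. Then $b$ is parallel to $\mathbf e_1+\mathbf e_2$, and we take $h=\mathbf e_2$.

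*Case 3: $A_{21}=0$ and $A_{11}=aI$ with $a\ne0$.* Take $T=(\ell/a)I$ with $\ell/a>0$, and choose $h$ as in Case 1.

In each case property 1 holds and $A_{22}$ is stable. Let $X=A_{22}^\top XA_{22}+I$, and put

$$R^0=T,\quad P^0=\operatorname{diag}(I-T,\eta_0X),\qquad R^1=\tau hh^\top,\quad P^1=\operatorname{diag}((1-\tau)hh^\top,\eta_1X).$$

Define $Q^i$ by the first equation of (1). Property 2 is immediate, so only positivity remains. With $z=Ax$ and $\Delta=x_2^\top Xx_2-z_2^\top Xz_2$,

$$x^\top Q^0x=x_1^\top(I-T)x_1-z_1^\top T(I-T)z_1+\eta_0\Delta,$$

$$x^\top Q^1x=(1-\tau)\big[(h^\top x_1)^2-\tau(h^\top z_1)^2\big]+\eta_1\Delta.$$

Note that $\Delta=\|x_2\|^2$ whenever $A_{21}x_1=0$. Hence $Q^0\succ0$ when $T=0$ and $\eta_0>0$ is small. In Cases 2 and 3 the coordinates do not depend on $\ell$ and $T=\mathcal O(\ell)$, so $Q^0\succ0$ for small $\ell$.

In Cases 1 and 2 we have $\tau=0$, and $\eta_1=0$ gives $Q^1\succeq0$. In Case 3,

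$$(h^\top z_1)^2\le2a^2(h^\top x_1)^2+2\|A_{12}\|^2\|x_2\|^2.$$

Thus $\eta_1=2\|A_{12}\|^2$ gives $Q^1\succeq0$ once $2\tau a^2\le1$. ∎

Let $w$ be a large parameter, and set

$$\kappa=b^\top(I+whh^\top)^{-1}b=1-\frac{w}{1+w}(h^\top b)^2.$$

This has a positive limit as $w\to\infty$. The costs $C_1^\star=C^0$ and $C_2^\star=\kappa(C^0+wC^1)$ both have $K^\star$ as a fixed point. Their matrices $S$ at $K^\star$ are $S_1=I$ and $S_2=\kappa(I+whh^\top)$, and these satisfy $b^\top S_i^{-1}b=1$. Define

$$g_i=S_i^{-1}b,\qquad\omega_{ij}=g_j^\top S_ig_j,\qquad L_i(s)=K^\star+s\ell g_ie^\top,\qquad C_i=C_i^\star-(\epsilon_iee^\top,0),$$

where the small numbers $\epsilon_i$ are chosen below. We have $\omega_{11}=\omega_{22}=1$. As $w\to\infty$, the number $\omega_{12}=\|g_2\|^2$ has a finite positive limit, while

$$\omega_{21}=\kappa\big(1+w(h^\top b)^2\big)\to\infty.$$

For small $\epsilon_i$ both costs have $Q\succ0$, so their updates are defined on $\mathcal K$.

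**Lemma 4.2.** *If $L_j(s)$ is stable, then $N_{C_i}(L_j(s))=L_i(s^+)$, where*

$$s^+=\frac{\ell^2\omega_{ij}s^2-\epsilon_i}{1-\ell^2(1-s)^2+\ell^2\omega_{ij}s^2-\epsilon_i}. \tag{7}$$

*Proof.* For $K=K^\star+ve^\top$ we have $e^\top A_K=\ell_Ke^\top$, with $\ell_K=\ell-b^\top v$. Let $P^\star$ be the value matrix for $(C_i^\star,K^\star)$. Identity (2) for this pair, evaluated at $u=-Kx$, shows that the value matrix for $(C_i,K)$ is

$$P=P^\star+\delta ee^\top,\qquad\delta=\frac{v^\top S_iv-\epsilon_i}{1-\ell_K^2}.$$

Consequently,

$$S=S_i+\delta bb^\top,\qquad S^{-1}b=\frac{g_i}{1+\delta},\qquad B^\top PA-SK^\star=\delta\ell\,be^\top.$$

Thus $K^+=L_i(\delta/(1+\delta))$. Substituting $v=s\ell g_j$ gives (7). ∎

We now magnify the dynamics on these lines. Let

$$\chi(\lambda)=\frac{\lambda(1-\ell^2)}{2\ell(1-\lambda\ell)}.$$

**Proposition 4.3.** *Fix $k\ge1$ and $c\in\mathbb R$, and let $F=N_{C_2}^k\circ N_{C_1}^k$. One can choose $\epsilon_1,\epsilon_2$ and an affine coordinate $y$ on $L_2$, depending on $w$, so that the following hold on compact sets of $y$ as $w\to\infty$.*

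1. *The restriction $f_w$ of $F$ to $L_2$ converges in $C^1$ to $y\mapsto y^D-c$, where $D=4^k$.*
2. *The map induced by $DF$ on the quotient by this line is triangular in a basis independent of $y$. Its diagonal entries are zeros and the numbers $f_w'(y)\chi(\lambda)^{2k}(1+o(1))$, one for each eigenvalue $\lambda$ of $A_{K^\star}$ on $\ker e^\top$.*

*Proof.* Put $q=2^k$ and $\beta=\ell^2/(1-\ell^2)$. Define $\varrho>0$ by

$$\omega_{21}\omega_{12}^q\varrho^{2q}=\varrho^{2/q}.$$

Then $\varrho\to0$. Set $\theta_1=0$ and $\theta_2=c\varrho/\beta$, and choose

$$\epsilon_i=\frac{\theta_i(1-\ell^2-\ell^2\theta_i)}{1+\theta_i}.$$

Equation (7) becomes

$$s^++\theta_i=\ell^2\,\frac{(s+\theta_i)^2+(1+\theta_i)(\omega_{ij}-1)s^2}{1-\ell^2(1-s)^2+\ell^2\omega_{ij}s^2-\epsilon_i}. \tag{8}$$

Start on $L_2$ with $\beta s=\varrho y$, where $y$ lies in a compact subset of $\mathbb C$. In every step below, $s\to0$ and $\omega_{ij}s^2\to0$, so the denominator in (8) tends to $1-\ell^2$.

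The $k$ steps with $C_1$ give

$$\beta s=(\omega_{12}\varrho^2y^2)^{q/2}(1+o(1)).$$

By the choice of $\varrho$, the first step with $C_2$ gives

$$\beta(s+\theta_2)=\varrho^{2/q}(y^{2q}+o(1)),$$

since the term $(s+\theta_2)^2$ in (8) contributes only $\mathcal O(\varrho^2)$. Each of the remaining $k-1$ steps squares this quantity, up to a factor $1+o(1)$. We end with $\beta s=\varrho(y^D-c+o(1))$. The maps are holomorphic in $y$, so their derivatives converge too. For real $y$, all policies involved tend to $K^\star$ and are therefore stable.

For the second claim, apply Lemma 3.1 with $\mathcal V=\ker e^\top$. Consider a step from $K=K^\star+ve^\top$ to $K^+=K^\star+v^+e^\top$, and let $\Omega=S^{-1}b\,(v-v^+)^\top S$. By (5) and (6), the block acting on the directions $E=\dot v e^\top$ and the block for $\lambda$ are, respectively,

$$\frac{2\ell_{K^+}}{1-\ell_K^2}\,\Omega\qquad\text{and}\qquad\frac{\lambda}{1-\lambda\ell_K}\,\Omega. \tag{9}$$

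The second is $\chi(\lambda)(1+o(1))$ times the first. Over one period, the product of the first blocks has range in $\mathbb Rg_2$ and multiplies $g_2$ by $f_w'(y)$. In a basis beginning with $g_2$, it is triangular with diagonal $(f_w'(y),0,\dots,0)$. The claim follows. ∎

### 4.2 One Input

When $m=1$ the matrix $S$ is a scalar, and a different mechanism is needed. In this subsection $(A,B)$ is controllable and in companion form: $B=\mathbf e_1$ and $(Ax)_{i+1}=x_i$. Put

$$x(\zeta)=(\zeta,\dots,\zeta^d)^\top,\qquad u(\zeta)=\det(I-\zeta A).$$

Then $x(\zeta)=\zeta(Ax(\zeta)+Bu(\zeta))$. We identify a policy $K$ with the polynomial

$$p(\zeta)=\det(I-\zeta A_K)=u(\zeta)+Kx(\zeta).$$

For $|\zeta|=1$, the two terms containing $P$ in (2) cancel, and we obtain

$$\Phi:=x(\zeta)^*Qx(\zeta)+R|u(\zeta)|^2=S\big(|p^+|^2-|p-p^+|^2\big)=S\big(2\operatorname{Re}(p^+\bar p)-|p|^2\big). \tag{10}$$

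Apart from the normalization by $S$, this is Wilson's iteration [13].

**Proposition 4.4.** *Suppose that $d\ge3$, or that $d=2$ and $u(\zeta)=(1-\zeta)^2$. Then a nonempty open set of periodic positive-definite cost sequences has a chaotic period map. The period does not depend on the system.*

*Proof.* For $\alpha,\beta\ge0$, we use costs with

$$\Phi=|1-\zeta|^4+4\alpha|1+\zeta|^2+4\beta|1-\zeta|^2.$$

If $d\ge3$, take $R=0$ and

$$x^\top Qx=(x_1-2x_2+x_3)^2+4\alpha(x_1+x_2)^2+4\beta(x_1-x_2)^2.$$

If $d=2$, omit the first square and take $R=1$. In both cases $S\ge1$.

*Reduction to a plane.* Comparing top coefficients in (10) shows that $\deg p\le2$ implies $\deg p^+\le2$. For $p=1+p_1\zeta+p_2\zeta^2$, use the coordinates $y=p(1)/4$ and $z=(1-p_2)/2$. Then $p(-1)/4=1-y-z$, and the policy is stable exactly when $y$, $z$ and $1-y-z$ are positive. Evaluating (10) at $\zeta=\pm1$ and comparing the coefficients of $\zeta^2$ gives

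$$y^+=\frac y2+\frac{\alpha}{2Sy},\qquad z^+=\frac{S-1}{2S},\qquad S-1=\frac{\alpha}{yz}+\frac{\beta+y+z(y+z)}{z(1-y-z)}. \tag{11}$$

*Four steps.* Let $\varepsilon=2^{-r}$ for a large integer $r$. The coordinates $(Y,Z)$ *at level* $(i,j)$ are defined by $y=\varepsilon^iY$ and $z=\varepsilon^jZ$. Let

$$\Sigma(Z)=\frac{Z+1/9}{Z(1-Z)}.$$

Substitution in (11) gives the following limits as $\varepsilon\to0$.

| Step | Levels | $\alpha$ | $\beta$ | Leading term of $S-1$ | Limit of the new $(Y,Z)$ |
|---|---|---|---|---|---|
| I | $(9,4)\to(9,0)$ | $0$ | $\varepsilon^4$ | $1/Z$ | $\big(Y/2,\ 1/(2+2Z)\big)$ |
| II | $(9,0)\to(5,0)$ | $2\varepsilon^{14}$ | $1/9$ | $\Sigma(Z)-1$ | $\big(1/(\Sigma(Z)Y),\ (1-1/\Sigma(Z))/2\big)$ |
| III | $(9,4)\to(7,3)$ | $2\varepsilon^{16}$ | $0$ | $2\varepsilon^3/(YZ)$ | $\big(1/Y,\ 1/(YZ)\big)$ |
| IV | $(7,3)\to(6,1)$ | $2\varepsilon^{13}$ | $2\varepsilon^4$ | $2\varepsilon/Z$ | $\big(1/Y,\ 1/Z\big)$ |

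The limits are uniform on a complex neighbourhood of any compact subset of $\{Y,Z>0\}$, with $Z<1$ in Step II. They therefore hold in $C^1$.

*Returning to level $(9,4)$.* For $\alpha=\beta=0$, equation (11) reads

$$y^+=\frac y2,\qquad z^+=\frac z2\Big(1+\frac{y}{z(y+z)}\Big).$$

Take $4r$ such steps from level $(5,0)$, or $3r$ from level $(6,1)$. As long as the product of the bracketed factors is within $1/2$ of $1$, we have $y/z=o(1)$, and $y/z^2=\mathcal O(2^{-j}\varepsilon)$ when $j$ steps remain. By induction, that product stays $1+\mathcal O(\varepsilon)$. Both returns therefore converge to the identity in $(Y,Z)$, in the same sense as above. All intermediate real policies are stable for small $\varepsilon$.

*The period.* Steps III and IV, followed by a return, converge to the shear $(Y,Z)\mapsto(Y,YZ)$. Let one period consist of Steps I and II, a return, and then $n_0$ shears. The limiting period map is

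$$Y^+=\frac{2}{\Gamma(Z)Y},\qquad Z^+=\frac{1-1/\Gamma(Z)}{2}\,(Y^+)^{n_0},$$

where

$$\Gamma(Z)=\Sigma\Big(\frac1{2+2Z}\Big)=2+\frac{2(2Z-1)(Z-2)}{9(2Z+1)}>1.$$

In the coordinates $a=\log Z$ and $b=\log Y$, this map is equivalent to

$$b^++b-\psi(a)=0,\qquad b^+-\frac{a^+-\phi(a)}{n_0}=0. \tag{12}$$

Here $\phi$ is smooth and independent of $n_0$, and $\psi(a)=\log(2/\Gamma(e^a))$ has simple zeros at $a=\pm\log2$.

For $n_0=\infty$, the sequences with $b_j=0$ and $a_j=\pm\log2$ solve (12) for every choice of signs. Their linearizations are

$$(\dot a_j,\dot b_j)_j\mapsto\big(\dot b_{j+1}+\dot b_j-\psi'(a_j)\dot a_j,\ \dot b_{j+1}\big)_j,$$

and these are uniformly invertible.

Apply Lemma 3.3(a) twice, first to fix a large $n_0$ and then to fix a small $\varepsilon$. We obtain a regular family of orbits of the true planar period map, containing every sign sequence. These choices do not depend on the system.

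If $d\ge3$, all policies in the plane agree on $\mathcal V=\{x_1=x_2=0\}$, where $A_K$ acts as a nilpotent shift. Since $M(0)=0$, Lemmas 3.1 and 3.3(b) show that the family is regular in the whole policy space.

By Lemma 3.3(a), the family persists for all costs in a neighbourhood of those chosen. This neighbourhood meets the positive-definite costs in a nonempty open set. Take $H_\pm$ to be the closures of the sets of orbit points carrying each sign. ∎

## 5 Main Results

**Theorem 5.1.** *Let $(A,B)$ be stabilizable, with $B$ of full column rank.*

1. *If $AB=0$, or if $m=1$ and $\operatorname{rank}A_c\le1$, then the update forgets exponentially fast.*
2. *Suppose that $m\ge2$ and $AB\ne0$, and let $k\ge1$. Then $N_{C_2}^k\circ N_{C_1}^k$ is chaotic for a nonempty open set of pairs of positive-definite costs. For each $r\ge1$, there is also a nonempty open set of such pairs for which this map has an attracting cycle of minimal period $r$.*
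3. *Suppose that $m=1$, and that either $d\ge3$, or $d=2$ and $A_c$ has the double eigenvalue $1$. Then the period map is chaotic for a nonempty open set of periodic positive-definite cost sequences.*

**Theorem 5.2.** *Under the same hypotheses, the update is bounded if and only if $m=1$, or $AB=0$, or $A_u$ is nilpotent (which includes the controllable case).*

*If none of these holds, then for every $k\ge1$ there is a nonempty open set of pairs of positive-definite costs with the following property. The iterates of $N_{C_2}^k\circ N_{C_1}^k$ grow exponentially from a nonempty open set of stable policies.*

The positive statements are proved in the Appendix. For the negative ones, we find the required orbits for the limiting maps of Section 4 and transfer them to positive-definite costs.

### Proof of Theorem 5.1

Part 1 is Proposition A.3.

For part 2, fix the data of Lemma 4.1. With $y=c^{1/D}v$, the equation $y^+=y^D-c$ becomes

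$$v^D-1-c^{1/D-1}v^+=0.$$

For $c=\infty$, the sequences $v_j=\pm1$ form a regular family. By Lemma 3.3(a), for large $c$ the map $y^D-c$ has a regular family of orbits that contains every sign sequence and satisfies $|y_j|\ge c^{1/D}/2$.

Fix $c$ so large that $|Dy_j^{D-1}|\,|\chi(\lambda)|^{2k}\ge3$ along these orbits, for every nonzero $\lambda$ occurring in Proposition 4.3. That proposition and Lemma 3.3(a) give a corresponding regular family for $f_w$ when $w$ is large. Each transverse diagonal entry is then either identically zero or of modulus at least $2$. By Lemma 3.3(b), the family is regular for $F$. As at the end of the proof of Proposition 4.4, it persists on a nonempty open set of positive-definite pairs, and $F$ is chaotic there.

For the cycles we use a classical argument. Let $\pi_r(c)$ be the $r$-th iterate of $0$ under $y^D-c$, and let $\bar c=2^{1/(D-1)}$. Then $\pi_2(1)=0$, and $\pi_r(\bar c)=\bar c$ for all $r\ge2$. If $c_r$ is the largest zero of $\pi_r$ in $(0,\bar c)$, then $\pi_{r+1}(c_r)=-c_r<0$. Hence $c_{r+1}$ exists and exceeds $c_r$. It follows that at $c=c_r$ the critical point $0$ has minimal period $r$. For $r=1$, take $c=0$.

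This cycle has multiplier zero. It continues to a cycle of $f_w$ whose multiplier tends to zero. By Proposition 4.3, all eigenvalues of $DF^r$ on that cycle tend to zero as well. For large $w$ the cycle is therefore attracting, and it persists under perturbation of the costs.

For part 3, apply Proposition 4.4 to $(A_c,B_c)$. Consider any positive-definite periodic costs whose blocks $(Q_{cc},R)$ lie in the resulting open set. Start each of the chaotic orbits with $K^u=0$. By Proposition A.2, all their blocks $K^u_t$ stay in one closed ball. The products of $H_\pm$ with this ball satisfy Definition 2.2. ∎

### Proof of Theorem 5.2

Sufficiency follows from Propositions A.1–A.3.

Conversely, suppose that $m\ge2$, $AB\ne0$, and $A_u$ has an eigenvalue $\lambda\ne0$. Choose $\ell$ in Lemma 4.1 so small that $|\chi(\lambda)|\ge2$. Let $y_0$ solve $Dy_0^{D-1}=1/2$, and put $c=y_0^D-y_0$. Then $y_0$ is a fixed point of $y^D-c$ with multiplier $1/2$. For large $w$, Proposition 4.3 gives a fixed point of $F$ at which $DF$ has an eigenvalue of modulus close to $\frac12|\chi(\lambda)|^{2k}\ge2$.

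The same computation applies to the controllable subsystem. There only the eigenvalues $0$ and $\ell$ occur, and $\chi(0)=0$, $\chi(\ell)=1/2$. So the fixed point is attracting for $K^c$. The expanding eigenvalue must therefore belong to the linear part $\mathcal M$ of (4), composed over one period at the fixed point. Both properties persist on a nonempty open set of positive-definite pairs.

Fix such a pair. Split $K^u=U+V$ along the spectral subspaces of $\mathcal M$ for eigenvalues of modulus greater than $1$ and at most $1$. Choose norms and $\eta>0$ such that

$$\|\mathcal MU\|\ge(1+5\eta)\|U\|,\qquad\|\mathcal MV\|\le(1+\eta)\|V\|,\qquad\|U+V\|=\max(\|U\|,\|V\|).$$

If $K^c$ starts near its attracting fixed point, the $j$-th period acts by $K^u\mapsto\mathcal M_jK^u+\nu_j$, where $\|\mathcal M_j-\mathcal M\|\le\eta$ and $\|\nu_j\|\le\bar\nu$ for a constant $\bar\nu>0$. The condition $\|U\|\ge\max(\|V\|,\bar\nu/\eta)$ then implies

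$$\|U^+\|\ge(1+3\eta)\|U\|\ge\|V^+\|.$$

The condition is thus preserved, and it holds on a set with nonempty interior. On this set $K^u$ grows exponentially. Since $P_t\succeq K_t^\top R_tK_t$, the value matrices are unbounded. ∎

**Remark 5.3 (How divergence occurs).** The appendix of [1] identifies policies near the stability boundary as the obstacle to proving boundedness. By Proposition A.1, the closed-loop eigenvalues of every run with admissible costs stay uniformly inside the unit disc. Divergence can occur only through the gain on the uncontrollable states.

**Remark 5.4 (The role of averaging).** These theorems do not contradict the regret bound of [1]. Running averages of admissible costs satisfy $\|C_{t+1}-C_t\|\to0$, and under that condition any two bounded runs merge. Indeed, $K_{t+j}-N_{C_t}^j(K_t)\to0$ for each fixed $j$, and Hewer's monotone convergence is uniform on compact sets by Dini's theorem. Since $k$ is arbitrary in both theorems, no fixed number of Newton–Hewer steps per round can replace the averaging for all admissible costs.

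## 6 Examples

Let $A=B=I_2$. For $\beta>0$ and $0<\eta<1$, put

$$S_\pm=\begin{pmatrix}1+\beta^2&\mp\beta\\\mp\beta&1\end{pmatrix},\qquad Q_\pm=S_\pm-\eta\,\mathbf e_1\mathbf e_1^\top\succ0,\qquad R_\pm=2S_\pm.$$

After dividing the costs by $4$, the computation of Lemma 4.2 applies with $K^\star=I/2$, $\ell=1/2$, $e=\mathbf e_1$ and $\epsilon_\pm=\eta/4$. It gives $N_{C_\pm}(L_\mp(s))=L_\pm(f(s))$, where

$$L_\pm(s)=\frac12\begin{pmatrix}1+s&0\\\pm\beta s&1\end{pmatrix},\qquad f(s)=\frac{(1+4\beta^2)s^2-\eta}{3-\eta+2s+4\beta^2s^2}.$$

**Example 6.1 (Chaos).** For $\beta=3$ and $\eta=1/2$,

$$f(s)=\frac{74s^2-1}{72s^2+4s+5},\qquad f(-\tfrac15)=\tfrac{49}{177},\quad f(0)=-\tfrac15,\quad f(\tfrac15)=\tfrac7{31}.$$

For $r$ slightly below $1/5$, we have $f(0)<-r$ and $f(\pm r)>r$. So $[-r,r]$ contains two disjoint closed intervals, each of whose images covers $[-r,r]$. Every itinerary between these intervals occurs. Alternating the two costs therefore makes the update chaotic for a pair of integrators.

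**Example 6.2 (Divergence).** For $\beta=1$ and $\eta=47/75$, we have $f(-1/5)=-1/5$ and $f'(-1/5)=-9/10$. Add a decoupled, uncontrolled state with eigenvalue $19/20$ and unit cost, so that $A=\operatorname{diag}(1,1,19/20)$. Formula (9), with $\ell_K=\ell_{K^+}=3/5$, gives

$$N_{C_\pm}\Big(L_\mp(-\tfrac15),\ \xi\tbinom{1}{\mp1}\Big)=\Big(L_\pm(-\tfrac15),\ -\tfrac{228}{215}\,\xi\tbinom{1}{\pm1}\Big).$$

The optimal gain on the added state is zero for both costs. Nevertheless, the computed gain grows by about six percent in every round, while the closed-loop eigenvalues remain $3/5$, $1/2$ and $19/20$.

## A Appendix

All runs in this appendix have admissible costs.

**Proposition A.1.** *If $A_u$ is nilpotent, then the update is bounded. For every system, the blocks $K_t^c$ of a run stay in a compact set of stable policies for $(A_c,B_c)$.*

*Proof.* Choose $K_0$ with $A_{K_0}^n=0$. Let $\widetilde P$ be the value matrix of $K_{t+1}$ under the previous cost $C_t$. Admissibility gives $P_{t+1}\preceq(\sigma/\mu)\widetilde P$, and (3) gives $\widetilde P\preceq P_t$. Since $K_{t+1}$ minimizes the one-step cost with terminal value $P_t$,

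$$\widetilde P\preceq Q_t+K_{t+1}^\top R_tK_{t+1}+A_{K_{t+1}}^\top P_tA_{K_{t+1}}\preceq Q_t+K_0^\top R_tK_0+A_{K_0}^\top P_tA_{K_0}.$$

Hence

$$P_{t+1}\preceq\frac\sigma\mu\Big[\sigma(I+K_0^\top K_0)+A_{K_0}^\top P_tA_{K_0}\Big].$$

Iterating $n$ times eliminates $P_t$ and bounds $P_{t+n}$ independently of $t$.

If $P_t\preceq\bar pI$, then (1) gives $\|K_t\|^2\le\bar p/\mu$ and $\rho(A_{K_t})^2\le1-\mu/\bar p$. Applying this to $(A_c,B_c)$ proves the second claim. ∎

**Proposition A.2.** *If $m=1$, the linear parts of (4) have products of norm at most $Mr^j$ over any $j$ consecutive steps, where $M$ and $r<1$ depend only on the system. Consequently the update is bounded. The bound on $K_t^u$ is uniform when $K_1^u$, the costs and the stable policies $K_t^c$ range over fixed compact sets.*

*Proof.* Use the notation of Section 4.2 for $(A_c,B_c)$, and let $p_t$ be the polynomial of $K_t^c$. Since $\zeta(I-\zeta\bar A)^{-1}B_c=x(\zeta)/p(\zeta)$, equation (4) reads

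$$K^u_{t+1}=\nu(C_t,K^c_t)+K_t^u\,\varphi_t(A_u),\qquad\varphi_t=\frac{p_t-p_{t+1}}{p_t}.$$

By (10), $|p_t-p_{t+1}|\le|p_{t+1}|$ on the unit circle. The polynomial $p_{t+1}$ has no zero in the closed disc, and $p_t(0)=p_{t+1}(0)$. The Schwarz lemma therefore gives

$$|\varphi_t(\zeta)|\le|\zeta|\,\Big|\frac{p_{t+1}(\zeta)}{p_t(\zeta)}\Big|\qquad\text{for }|\zeta|\le1.$$

These bounds telescope. On a circle $|\zeta|=r$ with $\rho(A_u)<r<1$,

$$|\varphi_t\cdots\varphi_{t+j-1}|\le r^j\Big|\frac{p_{t+j}}{p_t}\Big|\le r^j\Big(\frac{1+r}{1-r}\Big)^d.$$

Cauchy's integral formula for functions of $A_u$ gives the first claim. By Proposition A.1 the terms $\nu(C_t,K_t^c)$ are bounded, so summing a geometric series bounds $K_t^u$ with the stated uniformity. Thus $K_t$ stays in a compact subset of $\mathcal K$, and $P_t$ is bounded. ∎

**Proposition A.3.** *If $AB=0$, or if $m=1$ and $\operatorname{rank}A_c\le1$, then the update is bounded and forgets exponentially fast.*

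*Proof.* If $AB=0$, then $A_c=0$, so $K_t^c=0$ for $t\ge2$. By (4), $K_{t+1}=(0,\nu(C_t,0))$ for $t\ge2$. This is bounded and independent of $K_1$.

In the second case, boundedness follows from Proposition A.2. The matrix

$$A_c-B_cK^{c+}=(I-B_cS^{-1}B_c^\top P_{cc})A_c$$

has rank at most one, so $p_t=1-\ell_t\zeta$ for $t\ge2$. Equation (10) becomes

$$\Phi_t=S\big(1-\ell_t^2+2\ell_t\ell_{t+1}-2\ell_{t+1}\operatorname{Re}\zeta\big).$$

Thus $\Phi_t$ is a positive multiple of $1-\gamma_t\operatorname{Re}\zeta$, where $\gamma_t$ depends only on $C_t$. Admissibility bounds $\Phi_t$ above and away from zero, so $\sup_t|\gamma_t|<1$. Solving for $\ell_{t+1}$ gives

$$\ell_{t+1}=\frac12\Big(\ell_t+\frac{\gamma_t-\ell_t}{1-\gamma_t\ell_t}\Big).$$

The right side is the average of two automorphisms of the unit disc, and so maps the disc holomorphically into itself. It vanishes at $\pm1$, so it is not an automorphism. By the Schwarz–Pick lemma, its hyperbolic derivative is less than $1$ everywhere.

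By Proposition A.1, the numbers $\ell_t$ of any two runs stay in a compact subinterval of $(-1,1)$. The contraction is uniform there, so $\|K_t^c-\widetilde K_t^c\|$ decays exponentially. Finally,

$$K_{t+1}^u-\widetilde K_{t+1}^u=(K_t^u-\widetilde K_t^u)\varphi_t(A_u)+\mathcal O(\|K_t^c-\widetilde K_t^c\|),$$

and Proposition A.2 gives exponential decay of this difference as well. ∎
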